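# ON THE CONVERGENCE OF THE ITERATES OF PARAMETER-ADJUSTING LEVENBERG-MARQUARDT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theorem of Qi, Xiao and Zhang for the parameter-adjusting Levenberg-Marquardt method (PALM) concerns only the gradient of the merit function. We study the iterates themselves. The damping is $\mu_k\|F_k\|^\delta$ with $0\le\delta<2$, and $\mu_{k+1}=h(\rho_k)\mu_k$ is a rule of trust region type, with no lower bound on $\mu_k$. We assume that $F$ is locally Lipschitz and tame (for instance, real analytic), that $\|F\|^2$ is continuously differentiable, and that the acceptance threshold is positive. If $h(\rho)\ge(1-\rho)^{1-\delta/2}$ on $(0,1)$, we prove that every bounded run whose residual tends to zero has finite length and converges to one root. No error bound is needed. Conversely, every rule that violates this inequality oscillates between two roots of some continuously differentiable tame system. PALM satisfies the inequality, and its modification MPALM lies exactly at the threshold.

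*2020 Mathematics Subject Classification.* Primary: 90C30, 65K05; Secondary: 65H10.

*Key words and phrases.* Nonlinear equations, Levenberg-Marquardt method, convergence of iterates, singular solutions, o-minimal structures.

## 1. Introduction

We consider the nonlinear system
$$F(x)=0, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^m$, together with the merit function $f(x)=\frac12\|F(x)\|^2$. At an iterate $x_k$, write $F_k=F(x_k)$, $f_k=f(x_k)$ and $\nabla f_k=\nabla f(x_k)$, and let $J_k$ be the Jacobian or a generalized Jacobian of $F$. The Levenberg-Marquardt (LM) method [12, 14] uses the step
$$p_k=\operatorname*{argmin}_p\ \big\{\|F_k+J_kp\|^2+\lambda_k\|p\|^2\big\}=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k, \tag{2}$$
where $\lambda_k>0$ is the damping.

In the method PALM of Qi, Xiao and Zhang [19], $\lambda_k=\mu_k$ is governed by the ratio $\rho_k$ of actual to predicted reduction. The parameter is multiplied by $4$ if $\rho_k<1/4$ and halved if $\rho_k>3/4$, and the step is accepted if $\rho_k>\eta$. The modified method MPALM uses $\lambda_k=\mu_k\|F_k\|$. For $\eta\in(0,1/4)$, the main theorem of [19] states that $\nabla f_k\to0$ if $F$ is continuously differentiable and the initial level set of $f$ is bounded. A semismooth version appears in [20]. The theorem does not say whether $\{x_k\}$ converges, even when $F_k\to0$.

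Convergence of LM iterates is usually derived from a local error bound [2, 9, 21], which fails already for $F(x)=x^2$. Ahookhosh, Aragón Artacho, Fleming and Vuong [3] give local results under Hölder metric subregularity. For general Łojasiewicz exponents they show that the distance to the solution set tends to zero, provided the damping is comparable to a sufficiently small power of the residual or of the gradient.

A second approach uses the Kurdyka-Łojasiewicz inequality [11]. The results of Absil, Mahony and Andrews [1], and their successors [10, 17], rest on control of the angle between the step and the gradient, obtained for example from spectral bounds on the model or from a modified acceptance test. Such control is lost in (2) when $\lambda_k\to0$ at a singular root. The closest result known to us is due to Pauwels [18], who proves finite length for bounded runs of a composite Gauss-Newton method with definable $C^2$ data. His theorem also covers nonzero residuals, but the proximal parameter is reset to a fixed positive value at every iteration, and the proof uses that it takes finitely many values. The rates of Nabou, Toma and Necoara [15] also assume a proximal parameter bounded away from zero. In PALM the parameter may be halved indefinitely.

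This paper determines which updates $\mu_{k+1}=h(\rho_k)\mu_k$, with $\lambda_k=\mu_k\|F_k\|^\delta$ and $0\le\delta<2$, force convergence to a single root. Within the class of rules described in Section 2, the answer is
$$h(\rho)\ge(1-\rho)^{1-\delta/2}\qquad\text{for all }\rho\in(0,1). \tag{3}$$
The results differ from earlier ones in three respects.

First, the conclusion concerns the whole sequence. Suppose that $F$ is locally Lipschitz and tame, $f$ is continuously differentiable, $\eta>0$, and (3) holds. Then every bounded run with $F_k\to0$ has finite length (Theorem 3.4), and the method converges locally near every root if $\lambda_0$ is at least a fixed multiple of $\|F_0\|^2$ (Corollary 3.5). The roots may be nonisolated and arbitrarily degenerate. This applies to PALM and MPALM without any change to the algorithms.

Second, condition (3) is exact. If it fails at a single value of $\rho$, the method can oscillate between two isolated roots of a tame $C^1$ system with bounded level sets (Theorem 4.2). If the factor $1/2$ in PALM is replaced by any positive number below $1/4$, this happens for a polynomial system.

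Third, we delimit what can be expected otherwise. The condition $F_k\to0$ cannot be omitted (Example 1). Also, the limit $\nabla f_k\to0$ stated for $\eta=0$ in [19, Theorems 2.2 and 3.2] must be weakened to a lower limit (Theorem 2.2 and Example 2).

Section 2 presents the method and proves stationarity. Section 3 proves convergence of the iterates and gives rates for analytic systems. Section 4 contains the counterexamples.

## 2. A general parameter-adjusting LM method

We allow a nonsmooth $F$ with a smooth merit function, as in the Fischer-Burmeister formulation of complementarity problems.

**Assumption 1.** The mapping $F$ is locally Lipschitz and $f$ is continuously differentiable.

Let $\partial F$ be the Clarke Jacobian. It is bounded on bounded sets, and $\nabla f(x)=J^TF(x)$ for every $J\in\partial F(x)$ by [5, Theorem 2.6.6].

Fix constants $0<\eta_1\le\eta_2<1$ and $0<\underline\gamma\le\gamma_2<1<\gamma_1\le\overline\gamma$. An *update rule* is any function $h:\mathbb R\to[\underline\gamma,\overline\gamma]$ such that
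$$h(\rho)\ge\gamma_1\ \text{ for }\rho<\eta_1,\qquad h(\rho)\le\gamma_2\ \text{ for }\rho>\eta_2 .$$
Define
$$t_k=\|F_k\|,\qquad r_k=F_k+J_kp_k,\qquad P_k=t_k^2-\|r_k\|^2,\qquad \rho_k=\frac{t_k^2-\|F(x_k+p_k)\|^2}{P_k}. \tag{4}$$

**Algorithm 1.** Given $x_0$, $\mu_0>0$, $\delta\in[0,2)$, $\eta\in[0,\eta_1)$ and an update rule $h$, repeat for $k=0,1,2,\dots$:

1. Stop if $\nabla f_k=0$.
2. Choose $J_k\in\partial F(x_k)$, put $\lambda_k=\mu_kt_k^\delta$, and compute $p_k$ and $\rho_k$ from (2) and (4).
3. Put $\mu_{k+1}=h(\rho_k)\mu_k$.
4. Put $x_{k+1}=x_k+p_k$ if $\rho_k>\eta$, and $x_{k+1}=x_k$ otherwise.

An iteration is *accepted* if $\rho_k>\eta$ and *successful* if $\rho_k\ge\eta_1$. The sequence $\{t_k\}$ is nonincreasing. A finite run ends at a stationary point, which we regard as its limit. All asymptotic statements below refer to infinite runs.

The *three-level rule* takes the values $\gamma_1$, $1$ and $\gamma_2$ on $(-\infty,\eta_1)$, $[\eta_1,\eta_2]$ and $(\eta_2,\infty)$, respectively. For this rule, (3) reads
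$$\gamma_2\ge(1-\eta_2)^{1-\delta/2}. \tag{5}$$
PALM and MPALM have $(\eta_1,\eta_2,\gamma_1,\gamma_2)=(\frac14,\frac34,4,\frac12)$, with $\delta=0$ and $\delta=1$ respectively. Both satisfy (5), and MPALM does so with equality. Nielsen's function $h(\rho)=\max\{\frac13,1-(2\rho-1)^3\}$ [13], extended by the constant $2$ for $\rho\le0$, also satisfies (3) when $\delta=0$.

We begin with the standard estimates for the predicted reduction; compare [19, Lemma 2.1].

**Lemma 2.1.** *We have*
$$P_k=\|J_kp_k\|^2+2\lambda_k\|p_k\|^2. \tag{6}$$
*If $\|J_k\|^2\le\beta$, then*
$$P_k\ge\frac{\|\nabla f_k\|^2}{\beta+\lambda_k}\ge\frac12\|\nabla f_k\|\min\Big\{\|p_k\|,\frac{\|\nabla f_k\|}{\beta}\Big\}. \tag{7}$$

*Proof.* Expanding the square gives $P_k=-2\nabla f_k^Tp_k-\|J_kp_k\|^2$. By (2),
$$-\nabla f_k^Tp_k=\|J_kp_k\|^2+\lambda_k\|p_k\|^2=\nabla f_k^T(J_k^TJ_k+\lambda_kI)^{-1}\nabla f_k .$$
This yields (6) and the first inequality in (7). The second follows from $\beta+\lambda_k\le2\max\{\beta,\lambda_k\}$ and $\|p_k\|\le\|\nabla f_k\|/\lambda_k$. ∎

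The next theorem adapts the classical trust region argument [16, Chapter 4]. It contains [19, Theorems 2.3 and 3.3].

**Theorem 2.2.** *Suppose that Assumption 1 holds.*

(a) *If $\{x_k\}$ is bounded, then $\liminf_k\|\nabla f_k\|=0$.*

(b) *If $\eta>0$, every cluster point of $\{x_k\}$ is stationary for $f$. In particular, $\nabla f_k\to0$ if $\{x_k\}$ is also bounded.*

*Proof.* (a) Suppose that $\|\nabla f_k\|\ge\varepsilon>0$ for all large $k$, and let $\beta$ bound $\|J_k\|^2$. Then $\varepsilon/\sqrt\beta\le t_k\le t_0$, so $\lambda_k/\mu_k$ lies between two positive constants.

At successful iterations, $t_k^2-t_{k+1}^2\ge\eta_1P_k$. If there are infinitely many, then along them $P_k\to0$, and hence $\mu_k\to\infty$ by (7). A successful iteration multiplies $\mu_k$ by at least $\underline\gamma$, and any other iteration multiplies it by at least $\gamma_1>1$. Thus, in either case, $\mu_k\to\infty$ along the whole sequence.

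It follows that $p_k\to0$ and that $P_k\ge\varepsilon\|p_k\|/2$ for large $k$. Since $\nabla f$ is uniformly continuous on bounded sets,
$$(1-\rho_k)P_k=2\big[f(x_k+p_k)-f_k-\nabla f_k^Tp_k\big]-\|J_kp_k\|^2=o(\|p_k\|).$$
So $\rho_k\to1$ and $\mu_k$ eventually decreases, which is a contradiction.

(b) Let $x^*$ be a nonstationary cluster point. Choose a closed ball $U$ of radius $R$ about $x^*$ on which $\|\nabla f\|\ge\varepsilon>0$. The sum of $P_k$ over accepted iterations is at most $t_0^2/\eta$. By (7), every sufficiently late accepted iteration with $x_k\in U$ therefore satisfies $\|p_k\|\le2P_k/\varepsilon$.

Choose a large $N$ such that $\|x_N-x^*\|<R/2$ and the sum of $2P_k/\varepsilon$ over accepted $k\ge N$ is less than $R/2$. By induction, $x_k\in U$ for all $k\ge N$. This contradicts (a). ∎

## 3. Convergence of the iterates

For convergence of the whole sequence we add a geometric assumption.

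**Assumption 2.** The mapping $F$ is *tame*: its restriction to each closed ball is definable in an o-minimal expansion of the real field.

All real analytic mappings and all semialgebraic mappings are tame. So are mappings built from semialgebraic functions, exponentials, logarithms and real powers. We use the following known facts.

* **(F1)** A definable function on $(0,a)$ is $C^1$ and monotone on some interval $(0,a')$. A definable family of nonempty sets has a definable selection. See [7, 8].
* **(F2)** Restrictions of analytic mappings to closed balls are definable in the structure $\mathbb R_{\rm an}$. A function definable in $\mathbb R_{\rm an}$ that tends to $0$ as $t\downarrow0$ is $O(t^\alpha)$ for some $\alpha>0$. See [8].
* **(F3)** Let $g:\mathbb R^n\to\mathbb R$ be locally Lipschitz and definable, and let $x(\cdot)$ be locally absolutely continuous. Then, for almost every $t$, we have $(g\circ x)'(t)=w^Tx'(t)$ for all Clarke subgradients $w\in\partial g(x(t))$. See [6, Theorem 5.8].

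The rows of any $J\in\partial F(x)$ are Clarke subgradients of the components of $F$ [5, Proposition 2.6.2]. We may apply (F3) to these components after composing them with the projection onto a large ball. Hence, along a bounded $C^1$ curve, for almost every $t$,
$$(F\circ x)'(t)=Jx'(t)\quad\text{for all }J\in\partial F(x(t)). \tag{8}$$

The first lemma says that the linearized equation has a short approximate solution whenever the residual is small. Its proof follows a curve of worst points. This device comes from Kurdyka's proof of the gradient inequality [11]; see also the talweg of [4]. We apply it to $x$ and the direction $F/\|F\|$ together.

**Lemma 3.1.** *Suppose that Assumptions 1 and 2 hold, and let $U$ be a closed ball containing a root. There are $\bar t>0$ and a continuous function $\psi:(0,\bar t\,]\to(0,\frac12]$ such that $\psi(0+)=0$, the function $\psi(t)/t$ is nonincreasing, and*
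$$\varphi(t):=\int_0^t\frac{\psi(u)}u\,du<\infty,$$
*with the following property. If $x\in U$, $t=\|F(x)\|\in(0,\bar t\,]$ and $J\in\partial F(x)$, then some $v\in\mathbb R^n$ satisfies*
$$\|v\|\le\psi(t),\qquad\|F(x)+Jv\|\le t\,\psi(t). \tag{9}$$
*If $F$ is analytic, one can take $\psi(t)=O(t^\alpha)$ for some $\alpha>0$.*

*Proof.* If $F$ vanishes on $U$, take $\psi(t)=\sqrt t$. Otherwise $\|F\|$ takes every small positive value on $U$. For $F(x)\ne0$, put
$$\omega(x,J)=\min_v\max\Big\{\|v\|,\frac{\|F(x)+Jv\|}{\|F(x)\|}\Big\}\in[0,1].$$
Let $\bar\omega(t)$ be the supremum of $\omega(x,J)$ over $x\in U$ with $\|F(x)\|=t$ and $J\in\partial F(x)$. The graph of $\partial F$ over $U$ is definable, since it is obtained from $F$ on a larger ball by differentiation, closure and convex hulls. Thus $\bar\omega$ is definable.

By (F1), choose a definable curve $(x(t),J(t))$ of such pairs with $\omega(x(t),J(t))\ge\bar\omega(t)/2$. Write $F(x(t))=t\,u(t)$, where $\|u(t)\|=1$. For small $t$, all coordinates of $x$ and $u$ are bounded, $C^1$ and monotone. Therefore $\|x'\|+\|u'\|$ is integrable near $0$.

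By (8), $J(t)x'(t)=u(t)+tu'(t)$ almost everywhere. The vector $v=-tx'(t)$ then gives $F(x(t))+J(t)v=-t^2u'(t)$. Consequently
$$\bar\omega(t)/t\le2\big(\|x'(t)\|+\|u'(t)\|\big)\quad\text{for almost all small }t.$$

Put $\psi(t)=\bar\omega(t)+\sqrt t$. Then (9) holds. The definable function $\psi(t)/t$ is integrable near $0$ and tends to infinity there, so by (F1) it is continuous and nonincreasing near $0$. Also by (F1), $\psi(0+)$ exists, and integrability forces it to be $0$. It remains to take $\bar t$ small. The last assertion follows from (F2). ∎

We now introduce the relative predicted reduction and a measure of how weak the damping is:
$$\pi_k=\frac{P_k}{t_k^2}\in(0,1],\qquad s_k=\frac{t_k}{\sqrt{\lambda_k}} .$$
In the next two lemmas, $U$, $\bar t$, $\psi$ and $\varphi$ are as in Lemma 3.1, and $\psi_k=\psi(t_k)$.

**Lemma 3.2.** *If $x_k\in U$ and $t_k\le\bar t$, then*
$$\|p_k\|\le2\pi_k\psi_k\sqrt{1+s_k^2}, \tag{10}$$
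$$s_k^2(1-\pi_k)\le8\pi_k\psi_k^2(1+s_k^2). \tag{11}$$
*If moreover the iteration is accepted, then*
$$\pi_k\psi_k\le\frac2{\rho_k}\big[\varphi(t_k)-\varphi(t_{k+1})\big]. \tag{12}$$

*Proof.* We omit the index $k$ in the proof of (10) and (11). Take $v$ from (9) and $\kappa\in[0,1]$. Compare $p$ with $\kappa v$ in (2) and divide by $t^2$. This gives
$$1-\pi+\frac{\|p\|^2}{s^2}\le(1-\kappa+\kappa\psi)^2+\frac{\kappa^2\psi^2}{s^2}. \tag{13}$$

If $s>2\psi$, take $\kappa=1$. The right side of (13) equals $\psi^2(1+s^2)/s^2$, which is at most $1/2$. Hence $\pi\ge1/2$, and both $\|p\|^2$ and $s^2(1-\pi)$ are at most $\psi^2(1+s^2)$. This proves (10) and (11) in this case.

If $s\le2\psi$, take $\kappa=s^2/(4\psi^2)$. The right side of (13) is at most $(1-\kappa/2)^2+\kappa/4\le1-\kappa/2$. Hence $\pi\ge\kappa/2$, that is, $s^2\le8\pi\psi^2$. This gives (11). By (6), $\|p\|^2\le\pi s^2/2\le4\pi^2\psi^2$, which gives (10).

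At an accepted iteration, $\rho_k\pi_kt_k^2=t_k^2-t_{k+1}^2\le2t_k(t_k-t_{k+1})$. Since $\psi(t)/t$ is nonincreasing,
$$\rho_k\pi_k\psi_k\le2\,\frac{\psi(t_k)}{t_k}(t_k-t_{k+1})\le2\big[\varphi(t_k)-\varphi(t_{k+1})\big].\qquad∎$$

For $\eta>0$, inequalities (10) and (12) give finite length once $s_k$ is bounded. The algorithm imposes no such bound, and $s_k$ can grow by a fixed factor in one iteration. The next lemma shows that under (3) the total growth of $1+s_k^2$ is nevertheless finite.

**Lemma 3.3.** *Suppose that (3) holds, $x_N,\dots,x_K\in U$ and $t_N\le\bar t$. Put*
$$a=1-\delta/2,\qquad\Gamma=\underline\gamma^{-1/a},\qquad C_0=\exp\big(4\Gamma\varphi(\bar t)/\eta_1\big).$$
*Then*
$$\sqrt{1+s_k^2}\le C_0\sqrt{1+s_N^2}\qquad(N\le k\le K). \tag{14}$$
*If $\eta>0$, then also*
$$\sum_{k=N}^K\|x_{k+1}-x_k\|\le\frac{4C_0}\eta\sqrt{1+s_N^2}\ \varphi(t_N). \tag{15}$$

*Proof.* Note that $s_k^2=t_k^{2a}/\mu_k$ and $0<a\le1$. Let $N\le k<K$. If iteration $k$ is not successful, then $\mu_{k+1}>\mu_k$, so $s_{k+1}\le s_k$.

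Suppose that it is successful, and put $H=h(\rho_k)^{1/a}$. Then $H\ge1/\Gamma$. Also $H\ge1-\rho_k$, by (3) if $\rho_k<1$ and trivially otherwise. Therefore
$$\frac{t_{k+1}^2}{t_k^2}=1-\rho_k\pi_k=(1-\pi_k)+\pi_k(1-\rho_k)\le(1-\pi_k)+H,$$
and so
$$\frac{s_{k+1}^2}{s_k^2}=\Big(\frac{1-\rho_k\pi_k}{H}\Big)^a\le1+\Gamma(1-\pi_k).$$
Using (11) and $\psi_k\le1/2$, we obtain
$$1+s_{k+1}^2\le(1+s_k^2)(1+8\Gamma\pi_k\psi_k^2)\le(1+s_k^2)\exp(4\Gamma\pi_k\psi_k).$$
By (12), the sum of $\pi_k\psi_k$ over these successful iterations is at most $2\varphi(\bar t)/\eta_1$. This proves (14).

For (15), insert (14) and (12) into (10), and sum over the accepted iterations, at which $\rho_k>\eta$. ∎

We can now prove the main theorem.

**Theorem 3.4.** *Suppose that Assumptions 1 and 2 and condition (3) hold. Let Algorithm 1 generate a bounded sequence $\{x_k\}$ with $F_k\to0$.*

(a) *If $\eta>0$, then*
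$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty,$$
*and $\{x_k\}$ converges to a solution $x^*$ of (1).*

(b) *For every $\eta\in[0,\eta_1)$, we have $\inf_k\lambda_k/\|F_k\|^2>0$ and $p_k\to0$. If some cluster point is an isolated root, then $\{x_k\}$ converges to it.*

*Proof.* Let $U$ be a closed ball containing the sequence. Every cluster point is a root and lies in $U$, so Lemma 3.1 applies. Choose $N$ with $t_N\le\bar t$. By (14), the sequence $\{s_k\}$ is bounded, which is the first claim of (b). Then (10) gives
$$\|p_k\|=O(\psi(t_k))\to0. \tag{16}$$
A bounded sequence whose increments tend to zero has a connected set of cluster points. This completes (b).

For (a), let $K\to\infty$ in (15). Since $\{s_k\}$ is bounded and $N$ may be any large index, we also obtain
$$\|x_k-x^*\|=O(\varphi(t_k)). \tag{17}$$
∎

As $\{t_k\}$ is monotone, the condition $F_k\to0$ holds as soon as one cluster point is a root. By Theorem 2.2, both hypotheses on the run hold if the level set $\{x:f(x)\le f(x_0)\}$ is bounded and all stationary points in it are roots. They also hold near every root.

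**Corollary 3.5.** *Suppose that Assumptions 1 and 2 and condition (3) hold, and that $\eta>0$. Let $F(\bar x)=0$ and $c,R>0$. There is $\varepsilon>0$ such that, whenever*
$$\|x_0-\bar x\|\le\varepsilon\quad\text{and}\quad\lambda_0\ge c\|F_0\|^2,$$
*the iterates stay within distance $R$ of $\bar x$ and converge to a root with finite length.*

*Proof.* Let $U$ be the closed ball of radius $R$ about $\bar x$. Choose $\varepsilon\le R/2$ so small that $\|x_0-\bar x\|\le\varepsilon$ implies
$$t_0\le\bar t,\qquad\frac{4C_0}\eta\sqrt{1+1/c}\ \varphi(t_0)\le\frac R2 .$$
Since $s_0^2\le1/c$, induction with (15) shows that the run stays in $U$ and has finite length. Its limit $x^*$ is stationary by Theorem 2.2(b).

If $F(x^*)\ne0$, then (9) gives $\|F(x^*)+Jv\|<\|F(x^*)\|$ for some $v$ and some $J\in\partial F(x^*)$. Hence $\nabla f(x^*)^Tv<0$, which is impossible. ∎

The choice $\mu_0=10^{-3}\|F_0\|$ used in [19] meets the condition on $\lambda_0$ for both PALM and MPALM.

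We close this section with rates. If $F$ is analytic and a bounded run has $F_k\to0$, the Łojasiewicz gradient inequality (see [1, 11]) and compactness give $c_L>0$ and $\theta\in[\frac12,1)$ such that
$$\|\nabla f(x)\|\ge c_L\|F(x)\|^{2\theta}\quad\text{near the set of cluster points}. \tag{18}$$
The residual exponents below are those obtained in [15] for a proximal Gauss-Newton method, and the comparison with a proximal point in Step 2 follows that paper. Here the parameter is driven by the ratio and has no lower bound.

**Theorem 3.6.** *Let $F$ be real analytic, let $\delta\le1$, and let (3) hold. Suppose that $\{x_k\}$ is bounded and $F_k\to0$, and take $\theta$ from (18).*

(a) *If $\theta\le3/4$, then for every $\eta\in[0,\eta_1)$ both $\{F_k\}$ and $\{x_k\}$ converge R-linearly.*

(b) *If $\theta>3/4$, then $\|F_k\|=O(k^{-1/(4\theta-3)})$. If also $\eta>0$, then $\|x_k-x^*\|=O(k^{-\alpha'})$ for some $\alpha'>0$.*

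*Proof.* Put $e=\max\{0,4\theta-3\}$. Let $L$ be a Lipschitz constant of the Jacobian on a ball containing all points within distance $1$ of the iterates. Throughout, $k$ is large, so that in particular $t_k\le1$.

*Step 1.* Choose $\Lambda\ge1$ with $(L+L^2)/(2\Lambda)<1-\eta_2$. If $\lambda_k\ge\Lambda t_k$, then (6) gives $\|p_k\|^2\le t_k$ and $P_k\ge2\Lambda t_k\|p_k\|^2$. Moreover,
$$(1-\rho_k)P_k\le\Big(\|r_k\|+\frac L2\|p_k\|^2\Big)^2-\|r_k\|^2\le(L+L^2)t_k\|p_k\|^2 .$$
Thus $\lambda_k\ge\Lambda t_k$ implies $\rho_k>\eta_2$.

*Step 2.* Put $\Lambda'=4\overline\gamma\Lambda$. We show that, for some $c_1>0$,
$$\lambda_k\le\Lambda't_k\quad\Longrightarrow\quad\pi_k\ge c_1t_k^e. \tag{19}$$
Let $Q=2L+4\Lambda'$, and let $y$ minimize $\|F(y)\|+\frac Q2\|y-x_k\|^2$. Put $d=\|y-x_k\|$ and $\Delta=t_k-\|F(y)\|$. Then $Qd^2/2\le\Delta\le t_k$, so $d\to0$ and (18) applies at $y$.

If $\|F(y)\|\le t_k/2$, then $\Delta\ge t_k/2$. Otherwise, optimality of $y$ gives
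$$Qd=\|\nabla f(y)\|/\|F(y)\|\ge c_L(t_k/2)^{2\theta-1}.$$
In both cases $\Delta\ge2c_1t_k^{1+e}$ for a suitable $c_1>0$. Now $\|F_k+J_k(y-x_k)\|\le t_k-\Delta+Ld^2/2\le t_k$. Comparing $p_k$ with $y-x_k$ in (2), we get
$$(1-\pi_k)t_k^2\le t_k\Big(t_k-\Delta+\frac L2d^2\Big)+\Lambda't_kd^2\le t_k\Big(t_k-\frac\Delta2\Big).$$
This proves (19).

*Step 3.* Define $E_k=\max\{t_k,\lambda_k/(2\overline\gamma\Lambda)\}$ and $\zeta=\max\{\gamma_2,\frac12\}$. By Step 1, $\lambda_{k+1}\le\max\{\gamma_2\lambda_k,\overline\gamma\Lambda t_k\}$. Hence
$$E_{k+1}\le\max\{t_{k+1},\zeta E_k\}\le E_k .$$
If $t_k\le\zeta E_k$, then $E_{k+1}\le\zeta E_k$. Otherwise $t_k>E_k/2$ and $\lambda_k\le\Lambda't_k$, so at a successful iteration (19) gives $t_{k+1}\le t_k(1-\eta_1c_1t_k^e/2)$. Thus there is $c_2>0$ such that every late successful iteration satisfies
$$E_{k+1}\le E_k(1-c_2E_k^e).$$
For $e>0$ this implies $E_{k+1}^{-e}\ge E_k^{-e}+c_2e$. So, after $j$ successful iterations, $E_k$ is geometrically small in $j$ if $e=0$, and is $O(j^{-1/e})$ if $e>0$.

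*Step 4.* By Step 1, $\mu_k$ can increase only when $\mu_k<\Lambda t_k^{1-\delta}\le\Lambda$. So $\{\mu_k\}$ is bounded. If $j$ of the first $k$ iterations are successful, then $\mu_k\ge\mu_0\underline\gamma^{\,j}\gamma_1^{k-j}$. It follows that $j\ge c_3k$ for some $c_3>0$ and all large $k$. This proves the rates for $t_k\le E_k$.

Finally, $\psi(t)$ and $\varphi(t)$ are $O(t^\alpha)$ by Lemma 3.1. The assertions on $x_k$ follow from (16) in case (a) and from (17) in case (b). ∎

## 4. Counterexamples

We now show that (3) is necessary. The following lemma produces LM steps that can be computed exactly.

**Lemma 4.1.** *Let $\sigma\in(0,1)$ and $\xi=1-\sigma$. Let $G$ be a $C^2$ curve and $r$ a $C^1$ curve in $\mathbb R^m$, and define*
$$W(\tau)=G(\tau)-\sigma\tau G'(\tau)-r(\tau),\qquad\Phi(\tau,z)=G(\tau)+\tfrac14(z^2-1)W(\tau).$$
*Suppose that, at some $\tau$ and for some $\lambda>0$,*
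$$G^Tr=\|r\|^2+\lambda(4+\sigma^2\tau^2),\qquad G'^Tr=\sigma\tau\lambda. \tag{20}$$
*Then, for $z=\pm1$, the LM step for $\Phi$ with damping $\lambda$ leads from $(\tau,z)$ to $(\xi\tau,-z)$. Its ratio is*
$$\rho=\frac{\|G(\tau)\|^2-\|G(\xi\tau)\|^2}{\|G(\tau)\|^2-\|r(\tau)\|^2}. \tag{21}$$

*Proof.* For $z=\pm1$ we have $\Phi=G$, and the Jacobian is $J=[G',\ zW/2]$. With $p=(-\sigma\tau,-2z)$ we get $\Phi+Jp=r$. By (20), $W^Tr=4\lambda$, so $J^Tr=(\sigma\tau\lambda,2z\lambda)=-\lambda p$. This is the optimality condition for (2), and (21) follows from (4). ∎

**Theorem 4.2.** *Let $\delta\in[0,2)$ and $\eta\in[0,\eta_1)$, and let $h$ be an update rule that violates (3). There are a tame $C^1$ mapping $F$ on $\mathbb R^2$, whose only roots are $(0,\pm1)$, and initial data $x_0,\mu_0$, such that $\{x:f(x)\le f(x_0)\}$ is bounded and*
$$x_k=(\xi^k\tau_0,(-1)^k)\qquad\text{for some }\xi\in(0,1),\ \tau_0>0. \tag{22}$$
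*In particular, $F_k\to0$ but $\{x_k\}$ does not converge. For a three-level rule with $\delta=0$, the mapping $F$ can be chosen polynomial.*

*Proof.* We first give a family of solutions of (20). For an integer $M\ge2$ and a scalar function $\ell(\tau)$, define
$$q=1+\tau^2+\ell\,(4+\sigma^2\tau^2),\qquad A=(M+1)q+\tau q'-\sigma\tau^2\ell,\qquad D=q-A,$$
$$G=(\tau^MA,\ \tau^{M+1}D,\ G_3),\qquad r=(\tau^{M+2},\ \tau^{M+1},\ 0),\qquad\lambda=\tau^{2M+2}\ell .$$
Whatever the function $G_3$ is, we have $G^Tr=\tau^{2M+2}q$ and
$$G'^Tr=\tau^{2M+1}\big[(M+1)q-A+\tau q'\big]=\sigma\tau\lambda .$$
So (20) holds.

*General rules.* Let (3) fail at $\bar\rho\in(0,1)$. Then $h(\bar\rho)<1$, so $\bar\rho\ge\eta_1>\eta$. Write $h(\bar\rho)=(1-\bar\rho)^b$, where $b>1-\delta/2$. Choose $M$ so large that
$$\omega:=2M(b+\delta/2-1)-2\ge4,$$
and put $\xi=(1-\bar\rho)^{1/(2M)}$ and $\sigma=1-\xi$. Define
$$\nu(\tau)=(M+1)^2+1-\frac{\bar\rho}{1-\bar\rho}\Big(\frac{\tau^2}{1-\xi^2}+\frac{\tau^4}{1-\xi^4}\Big),$$
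$$\ell=|\tau|^\omega\nu^{\delta/2},\qquad G_3=\tau^M\sqrt{\nu-A^2-\tau^2D^2}.$$
Since $A(0)=M+1$, the radicand equals $1$ at $\tau=0$. Choose $\tau_0>0$ so that $\nu$ and the radicand are positive on $[-2\tau_0,2\tau_0]$. On this interval $\ell$ is $C^3$, the curve $G$ is $C^2$, and $\|G\|^2=\tau^{2M}\nu$.

Comparing coefficients gives
$$(1-\bar\rho)\|G(\tau)\|^2-\|G(\xi\tau)\|^2=-\bar\rho\,\|r(\tau)\|^2 .$$
Hence the ratio (21) equals $\bar\rho$ for every $\tau\in(0,\tau_0]$. For these $\tau$, the function $\mu(\tau)=\tau^{2Mb}$ satisfies
$$\lambda(\tau)=\mu(\tau)\|G(\tau)\|^\delta,\qquad\mu(\xi\tau)=h(\bar\rho)\mu(\tau). \tag{23}$$

Let $\chi:\mathbb R\to(-2\tau_0,2\tau_0)$ be a nondecreasing semialgebraic $C^1$ function equal to the identity on $[-\tau_0,\tau_0]$. Put
$$F(\tau,z)=\big(\Phi(\chi(\tau),z),\ (z^2-1)^2,\ \tau-\chi(\tau)\big). \tag{24}$$
This mapping is tame and $C^1$, all level sets of $f$ are bounded, and the roots are $(0,\pm1)$. The last two components and their gradients vanish on $[0,\tau_0]\times\{\pm1\}$, so they affect neither the steps nor the ratios there. Take $x_0=(\tau_0,1)$ and $\mu_0=\mu(\tau_0)$. Then Lemma 4.1 and (23) give (22) by induction.

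*Three-level rules with $\delta=0$.* Here $\gamma_2<1-\eta_2$. Choose $M$ with $\gamma_2^{M/(M+1)}<1-\eta_2$, and take
$$\xi=\gamma_2^{1/(2M+2)},\qquad\ell=1,\qquad G_3=0,\qquad F=\big(\Phi,\ (z^2-1)^2\big).$$
Then $F$ is polynomial, and
$$A=5(M+1)+\big[(M+3)(1+\sigma^2)-\sigma\big]\tau^2>0 .$$
The roots are again $(0,\pm1)$. As $\tau\downarrow0$, the ratio (21) tends to $1-\xi^{2M}>\eta_2$. Since $\lambda(\xi\tau)=\gamma_2\lambda(\tau)$, we obtain (22) for small $\tau_0$ and $\mu_0=\lambda(\tau_0)$.

Finally, the first components of $W$ and $G$ satisfy $|W_1|\le C|G_1|$ on $\mathbb R$ for some $C$. If $\tau_0$ is small, then $|z^2-1|\le2/C$ on the initial level set. There $|\Phi_1|\ge|G_1(\tau)|/2$, so this set is bounded. ∎

The next example shows that Theorem 3.4 does not extend to nonzero limiting residuals.

**Example 1** (Nonzero residual). Take $\xi=2^{-1/2}$, $\sigma=1-\xi$, $\lambda=\tau^2$, $r=(1,8\tau)$ and
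$$G(\tau)=\Big(1-68\tau^2+(\sigma-3\sigma^2)\tau^4,\ \ 17\tau+\tfrac18(4\sigma^2-\sigma)\tau^3\Big).$$
Then $G^Tr=1+68\tau^2+\sigma^2\tau^4$ and $G'^Tr=\sigma\tau^3$, so (20) holds. Since $\|G\|^2=1+153\tau^2+O(\tau^4)$, the ratio (21) tends to $153/178>3/4$ as $\tau\downarrow0$.

Apply PALM to the polynomial mapping $\Phi$, with $x_0=(\tau_0,1)$, $\mu_0=\tau_0^2$ and $\tau_0$ small. The parameter is halved at every iteration, and the iterates are (22), with $\|F_k\|\to1$. The modification (24) gives the same run with bounded level sets.

For trust region methods, Yuan [22] showed that accepting every decrease can produce nonstationary cluster points. The last example shows the same for PALM and MPALM under the assumptions of [19].

**Example 2** (The case $\eta=0$). Let $n=m=1$ and $\delta\in\{0,1\}$. Put $\varepsilon_k=2^{-k/4}/4$ and, for $j\ge0$,
$$x_{4j}=-\varepsilon_{4j},\qquad x_{4j+i}=i+\frac1{j+4}\quad(i=1,2,3),\qquad F_k=1+\varepsilon_k .$$
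Then $p_k=x_{k+1}-x_k$ satisfies $1\le|p_k|\le4$. Let $\mu_0=10^{-4}$, with $\mu_{k+1}=4\mu_k$ if $4$ divides $k$ and $\mu_{k+1}=\mu_k/2$ otherwise. Then $\lambda_k=\mu_kF_k^\delta\le\varepsilon_k/400$.

The number $p_k$ is the LM step precisely when the slope $J_k$ solves
$$p_kJ^2+F_kJ+p_k\lambda_k=0 .$$
This equation has two real roots, with sum $-F_k/p_k$ and product $\lambda_k$. One has modulus at least $1/8$, and the other has modulus at most $8\lambda_k$. Choose the former when $4$ divides $k$ and the latter otherwise. Then $J_{4j}\to-1$, and $J_{4j+i}\to0$ for $i=1,2,3$.

Prescribe the value $F_k$ and the slope $J_k$ at $x_k$. At the points $0,1,2,3$, prescribe the value $1$ and the slopes $-1,0,0,0$. Fill each bounded gap by cubic Hermite interpolation, and continue to $\pm\infty$ by strictly convex quadratics with matching value and slope.

On the gaps accumulating at $0$ the difference quotients equal $-1$. On those accumulating at $1$, $2$ or $3$ they tend to $0$. The endpoint slopes have the same limits, and hence so do the derivatives of the cubics, uniformly on the gaps. Thus $F$ is $C^1$, and $f$ has bounded level sets.

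It remains to check the ratios. The actual reduction $f_k-f_{k+1}$ lies in $[0.15\,\varepsilon_k,\ 0.2\,\varepsilon_k]$. If $4$ divides $k$, then $J_k^2\ge\lambda_k$, so the predicted reduction is
$$\frac{P_k}2=\frac{F_k^2}2\Big[1-\Big(\frac{\lambda_k}{J_k^2+\lambda_k}\Big)^2\Big]\ge\frac38 ,$$
and $0<\rho_k<1/4$. Otherwise $P_k/2\le F_k|J_k||p_k|\le40\lambda_k\le\varepsilon_k/10$, and $\rho_k>3/4$. Hence PALM ($\delta=0$) and MPALM ($\delta=1$) with $\eta=0$ generate exactly these sequences, and $\nabla f_{4j}\to-1$.

## 5. Conclusions

Under Assumptions 1 and 2 and with $\eta>0$, an update rule makes all bounded runs with vanishing residual converge if and only if it satisfies (3). For three-level rules this is the single inequality $\gamma_2\ge(1-\eta_2)^{1-\delta/2}$. The reduction factor of PALM can therefore be lowered from $1/2$ to $1/4$ but no further, while that of MPALM cannot be lowered at all.

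One case is not settled here. For $\eta=0$ and a bounded run with vanishing residual, condition (3) makes the steps tend to zero. We have proved convergence of the iterates in this case only when a cluster point is an isolated root, or when $F$ is analytic with $\theta\le3/4$ and $\delta\le1$. We do not know whether it holds for all analytic systems.
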